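# Forward and Backward ACIDs of the Poisson Channel: What Survives Time Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic conditional intensity distribution (ACID) of a Poisson channel output is the stationary law of its causal filter. Reading the output backwards gives a second ACID. The two share the mean and the expectation of $z\ln z$, and both are dominated in convex order by the amplitude law of the input. We prove that, for bounded stationary inputs and up to weak closure, there is no other constraint. More generally, we determine the closure of the set of joint laws of causal filter, anticausal filter, smoother and input. Irreducible finite-state Markov inputs suffice, if the number of states and the transition rates are unrestricted. Consequently, a continuous statistic of the ACID is invariant under time reversal for all binary Markov-modulated outputs only if it is a linear combination of $1$, $z$ and $z\ln z$. For binary inputs with levels $0<b<c$, the causal and anticausal mean square errors differ at most by the factor $[c\ln(c/b)-c+b]/[c-b-b\ln(c/b)]$. This factor is sharp, even under any lower bound on the mean sojourn times, and no finite factor exists for $b=0$. Three hidden states already suffice for the two ACIDs to differ.

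## I. Introduction

The mutual information of the Poisson channel has been tied to filtering since the 1970s. In this channel an input $\lambda_t\ge0$ is observed through a point process $Y$ which, given the input, is Poisson with intensity $\lambda_t$. For a bounded stationary input, Liptser's formula [2] gives the information rate

$$\bar{\mathbb I}=\mathbb E[\phi(\lambda_0)]-\mathbb E[\phi(\lambda^+_0)],\qquad \phi(z)=z\ln z, \tag{1}$$

where $\lambda_t^+=\mathbb E[\lambda_t\mid Y_{(-\infty,t)}]$ is the conditional intensity. Sinzger-D'Angelo and Koeppl [1] named the law of $\lambda_0^+$ the ACID. They computed it for low-dimensional models, proposed it as a characteristic of a counting process, and asked which properties of the process it determines.

### A. Time reversal produces a second ACID

Mutual information does not depend on the direction in which a record is read. Hence the anticausal filter $\lambda_t^-=\mathbb E[\lambda_t\mid Y_{(t,\infty)}]$ satisfies

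$$\mathbb E[\phi(\lambda_0^+)]=\mathbb E[\phi(\lambda_0^-)]. \tag{2}$$

We call the law of $\lambda_0^-$ the *backward ACID* and ask what else it must share with the forward ACID. The Markov-modulated examples whose exact ACID is studied in [1] cannot decide this. Their intensities are alternating renewal processes, which are reversible even when the hidden chain runs in a cycle.

Earlier work touches the question from four sides. (i) Guo, Shamai and Verdú [3] showed that the causal and anticausal mean square errors agree in the Gaussian channel. Eq. (2) is the Poisson counterpart, in which the squared error is replaced by the loss $\ell(x,y)=x\ln(x/y)-x+y$ [4], [5]. (ii) The rate (1) has been evaluated for telegraph inputs and for Markov renewal models [6], [7]. (iii) Forward and backward predictors of a process can need different amounts of memory [8], and third-order spectra can reveal the direction of time in cluster processes [9]. (iv) Joint laws of two conditional probabilities of one event are studied as *coherent distributions* [10], [11], with freely chosen sigma-fields. To our knowledge, no converse to (2) has been given.

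### B. A code sets the two filters separately

Theorem II.2 provides this converse. For bounded inputs and up to weak closure, the tower property and (2) are the only constraints on the joint law of the two filters, the smoother and the input.

The proof builds a Markov input from a random code. The alphabet is split into rows in two different ways. The past of the output reveals the row of the current letter in the first splitting, and the future reveals its row in the second. The code rate is chosen so that neither filter learns much more. One rate can serve both directions because of (2).

Several ingredients are classical: the random coding bound [12], superposition and trellis codes [13], [14], and the fact that the output of a code near capacity resembles that of independent letters [15], [16]. What we add is a trellis that has this property in both directions of time, with two prescribed kinds of side information.

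## II. Method

Fix a compact set $A\subseteq[0,c]$ of admissible levels. An *input* is a stationary càdlàg process $(\lambda_t)_{t\in\mathbb R}$ with values in $A$. It is a *Markov input* if it is a function of a stationary irreducible continuous-time Markov chain with finitely many states. The smoother is $\lambda_t^\circ=\mathbb E[\lambda_t\mid Y]$. We omit the time index when it is $0$ and write $\Phi(\xi)=\mathbb E[\phi(\xi)]$.

By stationarity and martingale convergence, $\mathbb E[\lambda_t\mid Y_{[0,t)}]$ tends in law to $\lambda^+$. So our ACID is that of [1].

### A. Conditioning and information

We use three elementary facts about random variables with values in $[0,c]$.

**(A1)** If $\xi'=\mathbb E[\xi\mid\mathcal A]$, then $\mathbb E(\xi-\xi')^2\le 2c\,[\Phi(\xi)-\Phi(\xi')]$. This is Jensen's inequality for the convex function $\phi(z)-z^2/(2c)$. In particular, conditioning on less lowers $\Phi$.

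**(A2)** $|\Phi(\xi)-\Phi(\xi')|\le\varpi(\mathbb E|\xi-\xi'|)$, where $\varpi$ is a concave increasing modulus of continuity of $\phi$ on $[0,c]$.

**(A3)** If a random point configuration $O$ is nonempty with probability at most $p$, then $D=\mathbb E[\xi\mid\mathcal A,O]-\mathbb E[\xi\mid\mathcal A]$ satisfies $\mathbb E|D|\le2cp$.

To see (A3), let $E$ be the event that $O$ is empty. On $E$ the variable $D$ agrees with an $\mathcal A$-measurable one, and $\mathbb E[D\mid\mathcal A]=0$. Hence
$$\mathbb E|D1_E|=\mathbb E\big|\mathbb E[D1_E\mid\mathcal A]\big|=\mathbb E\big|\mathbb E[D1_{E^c}\mid\mathcal A]\big|\le cp,$$
and also $\mathbb E|D1_{E^c}|\le cp$.

For a *gain* $\gamma\in(0,1]$, let $Y^\gamma$ retain each point of $Y$ independently with probability $\gamma$. Liptser's formula [2, Ch. 19] states, for a bounded input that need not be stationary,
$$\mathbb I(\lambda_{[0,t]};Y^\gamma_{[0,t]})=\gamma\int_0^t\Big\{\Phi(\lambda_s)-\Phi\big(\mathbb E[\lambda_s\mid Y^\gamma_{[0,s)}]\big)\Big\}\,ds .$$
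Let $(S,S')$ be conditionally independent of $Y^\gamma$ given the input. Apply the formula given $S$ and given $(S,S')$, and subtract. The chain rule yields

$$\mathbb I(S';Y^\gamma_{[0,t]}\mid S)=\gamma\int_0^t\Big\{\Phi\big(\mathbb E[\lambda_s\mid S,S',Y^\gamma_{[0,s)}]\big)-\Phi\big(\mathbb E[\lambda_s\mid S,Y^\gamma_{[0,s)}]\big)\Big\}\,ds. \tag{3}$$

The next lemma is a form of the known link between smoothing and the derivative of information in the gain [4], [5].

**Lemma II.1.** *Let $\lambda^{+,\gamma}=\mathbb E[\lambda\mid Y^\gamma_{(-\infty,0)}]$. Then*
$$\Phi(\lambda^+)\le\gamma\,\Phi(\lambda^{+,\gamma})+(1-\gamma)\,\Phi(\lambda^\circ).$$

*Proof.* Given the input, $Y'=Y^\gamma$ and $Y''=Y-Y^\gamma$ are independent outputs with gains $\gamma$ and $1-\gamma$. Given $Y$, the splitting is independent of the input. So for the paths on $[0,t]$,
$$\mathbb I(\lambda_{[0,t]};Y)=\mathbb I(\lambda_{[0,t]};Y')+\mathbb I(\lambda_{[0,t]};Y''\mid Y').$$
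By (3) and (A1), the last term is at least $(1-\gamma)t\,[\Phi(\lambda)-\Phi(\lambda^\circ)]$. Divide by $t$ and let $t\to\infty$. ∎

### B. The attainable laws

**Theorem II.2.** *Let $(U^+,U^-,W,\Lambda)$ take values in $[0,c]^3\times A$. Its law is the weak limit of the laws of $(\lambda^+,\lambda^-,\lambda^\circ,\lambda)$ along some sequence of inputs if and only if*

**(B1)** $\mathbb E[\Lambda\mid U^+,U^-,W]=W$,

**(B2)** $\mathbb E[W\mid U^+]=U^+$ *and* $\mathbb E[W\mid U^-]=U^-$,

**(B3)** $\Phi(U^+)=\Phi(U^-)$.

*In that case Markov inputs can be used. If $\Lambda$ takes finitely many values, they can be chosen such that $\lambda$ has exactly the law of $\Lambda$.*

*Proof of necessity.* For every input, (B1) and (B2) follow from the tower property, and (B3) is (2). Each condition says that certain continuous functions on a compact set have mean zero. So each passes to weak limits. ∎

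Sufficiency is proved in subsections C to F.

*Remark II.1.* The closure cannot be omitted. The choice $U^\pm=W=\mathbb E\Lambda$ always satisfies (B1)–(B3). But a constant conditional intensity makes $Y$ a Poisson process [17], which forces a constant input.

### C. One array with two systems of rows

A *scheme* consists of an alphabet $\Omega=\{1,\dots,L\}\times\mathbb Z_q$, a permutation $\tau$ of $\Omega$, and a finitely supported probability measure $\kappa_\omega$ on $A$ for each letter $\omega$.

The *forward row* $r^+(\omega)$ is the first coordinate of $\omega$. The *backward row* is $r^-(\omega)=r^+(\tau\omega)$. Let $w(\omega)$ be the mean of $\kappa_\omega$, and let $u^\pm(\omega)$ be the average of $w$ over the $q$ letters with the same value of $r^\pm$. The *law of the scheme* is the law of $(u^+(\omega),u^-(\omega),w(\omega),x)$, where $\omega$ is uniform and the level $x$ is drawn from $\kappa_\omega$.

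**Lemma II.3.** *Every law satisfying (B1) and (B2) is a weak limit of laws of schemes. If $\Lambda$ takes finitely many values, the level $x$ can be given exactly the law of $\Lambda$.*

*Proof.* Take $q^2$ independent copies $(U_i^+,U_i^-,W_i)$. Let $\kappa_i$ be the conditional law of $\Lambda$ at the $i$-th copy. By (B1) its mean is $W_i$.

Put $L=q$. Sort the indices by $U_i^+$, breaking ties by index, and fill $\Omega$ row by row. This defines a bijection $\beta^+$ from the indices to $\Omega$. Define $\beta^-$ in the same way from the $U_i^-$. Set $\kappa_{\beta^+(i)}=\kappa_i$ and $\tau=\beta^-\circ(\beta^+)^{-1}$.

Given all $U_i^+$, the differences $W_i-U_i^+$ are independent and, by (B2), centered. So in each forward row the averages of $W_i$ and of $U_i^+$ differ by at most $c/\sqrt q$ in $L^1$. Because of the sorting, the ranges of the $U_i^+$ within the rows add up to at most $c$. The same holds for the backward rows. Hence
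$$\mathbb E\Big[q^{-2}\sum_i\big|u^\pm(\beta^+(i))-U_i^\pm\big|\Big]\le \frac{c}{\sqrt q}+\frac cq .$$
By the law of large numbers, $q^{-2}\sum_i\delta_{(U_i^+,U_i^-,W_i)}\otimes\kappa_i$ tends to the target law. We can therefore fix realizations along which the laws of $(u^+,u^-,w,x)$ converge to the target.

For general $\Lambda$, round the levels to a finite $1/q$-net of $A$. This moves each coordinate by at most $1/q$.

If the law $\mu$ of $\Lambda$ has finite support, no rounding is needed. Let $\mu_q$ be the law of $x$. Let $t_q\le1$ be the largest number with $t_q\mu_q\le\mu$, so that $t_q\to1$. Replacing $\kappa_\omega$ by $t_q\kappa_\omega+(\mu-t_q\mu_q)$ gives $x$ the law $\mu$ and leaves the limit unchanged. ∎

### D. The Markov input

Fix a scheme, a slot length $\delta>0$, integers $n,N,B$, and a *codebook* $z(1),\dots,z(B)\in\mathbb Z_q^n$. Its rate is
$$R_B=\frac{\ln B}{n\delta}.$$
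The permutation $\tau$ acts on words in $\Omega^n$ letter by letter. Codewords are added to the second coordinates, so addition leaves the forward rows unchanged.

*1) Words.* Let $(\boldsymbol\omega_k)_{k\in\mathbb Z}$ be the stationary chain on $\Omega^n$ given by

$$\boldsymbol\omega_k=\boldsymbol\alpha_k+z(m_k),\qquad
\boldsymbol\alpha_k=\begin{cases}\tau\boldsymbol\omega_{k-1}&\text{with probability }1-1/N,\\ \text{a fresh uniform word}&\text{with probability }1/N.\end{cases} \tag{4}$$

The message $m_k$ is uniform on $\{1,\dots,B\}$ and independent of $\boldsymbol\alpha_k$ and of all earlier variables. The transition matrix is positive and doubly stochastic. Thus $\boldsymbol\omega_k$ and $\boldsymbol\alpha_k$ are uniform.

*2) Clock.* An independent Poisson process ticks at rate $N/\delta$. Each $N$ consecutive tick intervals form a *slot*, and each $n$ consecutive slots form a *block*. The tick counter modulo $nN$ is uniform at time $0$, and block $0$ contains time $0$. Slot durations are Erlang with mean $\delta$. The slot covering time $0$ has mean length $\delta(1+1/N)\le2\delta$.

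*3) Levels.* During slot $i$ of block $k$ the input is constant. Its value is drawn independently from $\kappa_\omega$, where $\omega$ is the $i$-th letter of $\boldsymbol\omega_k$.

The triple of counter, word and level is a stationary finite Markov chain, irreducible on its support. So this is a Markov input. From now on $u^\pm$ and $w$ are evaluated at the letter active at time $0$. Then $(u^+,u^-,w,\lambda)$ has the law of the scheme.

*4) Reversal.* The reversed word chain has the transposed transition matrix. Hence $\boldsymbol\omega'_k=\tau\boldsymbol\omega_{-k}$ follows (4) with $\tau^{-1}$ in place of $\tau$ and $-z$ in place of $z$. The clock is reversible. The time-reversed input is therefore again of the above form. Its scheme has permutation $\tau^{-1}$ and measures $\kappa_{\tau^{-1}\omega}$, and its codewords are the $-z(m)$ read backwards. Its forward rows are the original backward rows. Every statement about the forward direction thus has a backward version.

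### E. Two bounds enclose the conditional intensity

Fix a gain $\gamma$. Let $O$ be the part of $Y^\gamma$ that lies in the current slot and before time $0$. Define three filters with side information:

$$\begin{aligned}
\lambda^{\rm let}&=\mathbb E[\lambda\mid\text{clock, current letter},\,O],\\
\lambda^{\rm row}&=\mathbb E[\lambda\mid\text{clock, forward row of the current letter},\,O],\\
\lambda^{\rm aid}&=\mathbb E[\lambda\mid\text{clock},\,\boldsymbol\alpha_0,\,Y^\gamma_{(-\infty,0)}].
\end{aligned}$$

Since $\boldsymbol\alpha_0$ determines the forward rows of block $0$, both $\lambda^{\rm row}$ and $\lambda^{+,\gamma}$ are conditional expectations of $\lambda^{\rm aid}$. Put

$$J=\gamma[\Phi(\lambda^{\rm let})-\Phi(\lambda^{\rm row})],\qquad G=\gamma[\Phi(\lambda^{\rm let})-\Phi(\lambda^{\rm aid})],\qquad d=\Phi(\lambda^{\rm let})-\Phi(w).$$

The current letter is uniform and independent of the clock. So $J$ and $d$ do not depend on $n$ or on the codebook. The current slot contains an output point with probability at most $2c\delta$, and (A3) gives

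$$\mathbb E|\lambda^{\rm let}-w|\le4c^2\delta,\qquad\mathbb E|\lambda^{\rm row}-u^+|\le4c^2\delta. \tag{5}$$

The first bound limits what the aided filter learns.

**Lemma II.4.** *For every codebook, $G\le\min(R_B,J)$. If the entries of the codebook are independent and uniform, the mean of $\min(R_B,J)-G$ is at most $(\ln2+\sqrt{nq})/(n\delta)$.*

*Proof.* Consider a typical block, whose slot durations are independent Erlang variables. Let $Z_i$ consist of the duration of slot $i$ and the positions of the points of $Y^\gamma$ within it. The passage from the letters $\omega_i$ to the $Z_i$ is a memoryless channel.

Given the clock and $\boldsymbol\alpha$, the output before the block is independent of the message, levels and output of the block. So it can be dropped from $\lambda^{\rm aid}$. If the message is also given, the word is known, the slots are independent, and the filter becomes $\lambda^{\rm let}$.

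Apply (3), given the clock, to one block and to one slot. A stationary mean equals the mean integral over a renewal interval divided by the mean length of that interval. This gives
$$n\delta\,G=\mathbb I(m;Z_1,\dots,Z_n\mid\boldsymbol\alpha),\qquad\delta J=\mathbb I(\omega_1;Z_1\mid r^+(\omega_1)).$$
Hence $G\le R_B$. The bound $G\le J$ follows from (A1).

Now draw the codebook at random. Let $p(\cdot\mid\omega)$ be the density of a slot output given the letter $\omega$, with respect to its law given the row of $\omega$. Put $\iota=\sum_i\ln p(Z_i\mid\omega_i)$ for the transmitted word. The summands are independent and identically distributed with mean $\delta J$. The numbers $p(Z\mid\omega)/q$ are the posterior probabilities of the $q$ letters of a row, and $y\ln^2y\le1$ on $[0,1]$. So each summand has variance at most $q$.

Given $\boldsymbol\alpha$, the other $B-1$ words are independent of the transmitted word and its output. Their letters are independent and uniform in the respective rows. Each therefore has a likelihood $\prod_ip(Z_i\mid\omega_i')$ of conditional mean $1$. By Bayes' rule and Jensen's inequality, the codebook average of $H(m\mid Z_1,\dots,Z_n,\boldsymbol\alpha)$ is at most
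$$\mathbb E\ln(1+Be^{-\iota})\le\ln2+\mathbb E(\ln B-\iota)_+\le\ln2+(\ln B-n\delta J)_++\sqrt{nq}.$$
Subtract this from $\ln B$ and divide by $n\delta$. ∎

The second bound shows how much the true filter learns. It replaces an analysis of how the receiver finds the clock and the hidden word.

**Lemma II.5.** *Fix the scheme, $\delta$, $n$ and $B$. Uniformly over codebooks,*
$$\liminf_{N\to\infty}\Phi(\lambda^+)\ge\Phi(w)-R_B .$$

*Proof.* Let $T=n\delta$ and fix an integer $K$. Let $\theta\in[0,T)$ be $\delta/N$ times the counter at time $0$. Round it down to a multiple $\theta_K$ of $T/K$, and set $S'=(\theta_K,\boldsymbol\omega_0,\dots,\boldsymbol\omega_K)$. By (4),
$$H(S')\le\ln K+n\ln|\Omega|+K\ln B+o(1)\qquad(N\to\infty).$$

Number the slots from the start of block $0$, beginning with $0$. The slot active at time $s\in[0,KT]$ has number $\lfloor(\theta+\delta N_s/N)/\delta\rfloor$, where $N_s$ counts the ticks in $(0,s]$. From $S'$ we guess this number as $\lfloor(\theta_K+s)/\delta\rfloor$. Let $p_s$ be the probability that the guess is wrong. It depends only on the clock. As $N\to\infty$, $\delta N_s/N\to s$ in probability and $\theta$ becomes uniform on $[0,T]$. Hence $\limsup_Np_s\le n/K$.

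Let $w_s$ be the value of $w$ at the letter active at time $s$. Then $\mathbb E[\lambda_s\mid S']=\mathbb E[w_s\mid S']$. Since $w_s$ equals a function of $S'$ outside an event of probability $p_s$, this conditional mean is within $2cp_s$ of $w_s$ in $L^1$. By (3), (A1) and (A2),
$$H(S')\ge\mathbb I(S';Y_{[0,KT]})\ge\int_0^{KT}\big\{\Phi(w)-\varpi(2cp_s)-\Phi(\lambda^+)\big\}\,ds .$$
Divide by $KT$, let $N\to\infty$, and then let $K\to\infty$. ∎

We write $J^\pm$, $d^\pm$ and $\lambda^{\rm row,\pm}$ for the quantities at gain $1$ in the two directions.

**Theorem II.6.** *Fix a scheme, $\delta>0$, $R\ge0$, $\gamma\in(0,1)$ and $\varepsilon>0$. There are $n$ and $B$ such that, for every large $N$, some codebook has the following properties.*

1. $\Phi(\lambda^\pm)\ge\Phi(w)-R-\varepsilon$.
2. *$G\ge\min(R,J)-\varepsilon$ holds forward at gain $1$, backward at gain $1$, and forward at gain $\gamma$.*
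3. $\mathbb E(\lambda^\pm-\lambda^{\rm row,\pm})^2\le4c\,\big(|R-J^\pm|+d^\pm+3\varepsilon\big)$.

*Proof.* Choose $n$ with $3(\ln2+\sqrt{nq})\le\varepsilon n\delta$, and put $B=\lceil e^{n\delta R}\rceil$. Then $R\le R_B\le R+\varepsilon/3$. By Lemma II.5 and (2), property 1 holds for all codebooks once $N$ is large.

The reversal of a uniformly random codebook is uniformly random. So Lemma II.4 applies in each of the three cases of property 2. The three defects $\min(R_B,J)-G$ are nonnegative, and their sum has mean at most $\varepsilon$. Some codebook makes all three at most $\varepsilon$.

At gain $1$, (A1) and properties 1 and 2 give
$$\begin{aligned}
\mathbb E(\lambda^{\rm aid}-\lambda^{\rm row})^2&\le2c\,(J-G)\le2c\,[(J-R)_++\varepsilon],\\
\mathbb E(\lambda^{\rm aid}-\lambda^+)^2&\le2c\,[\Phi(w)+d-G-\Phi(\lambda^+)]\le2c\,[d+(R-J)_++2\varepsilon].
\end{aligned}$$
Property 3 follows from $(y+y')^2\le2y^2+2y'^2$. The backward direction is the same. ∎

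### F. Proof of sufficiency in Theorem II.2

By (B3), the number $I=\Phi(W)-\Phi(U^\pm)\ge0$ is the same for both signs. Fix $\gamma\in(0,1)$ and put $R=\gamma I$. Take the schemes of Lemma II.3 and apply Theorem II.6 to each, with $\delta\to0$ and $\varepsilon\to0$ along the sequence.

By (5) and (A2), $d\to0$ at both gains and in both directions. Likewise $J^\pm\to I$, and $J\to\gamma I$ at gain $\gamma$. Property 3 and (5) yield

$$\limsup\,\mathbb E(\lambda^\pm-u^\pm)^2\le4c\,(1-\gamma)I. \tag{6}$$

It remains to locate the smoother. Property 2 at gain $\gamma$ and property 1 give
$$\Phi(\lambda^{+,\gamma})\le\Phi(\lambda^{\rm aid})\le\Phi(W)-I+o(1),\qquad\Phi(\lambda^+)\ge\Phi(W)-\gamma I-o(1).$$
Insert both in Lemma II.1. The terms $\gamma I$ cancel, and we obtain $\Phi(\lambda^\circ)\ge\Phi(W)-o(1)$.

Let $\lambda^*=\mathbb E[\lambda\mid\text{clock, all words},Y]$. Given the clock and the words, only the output in the current slot is relevant to $\lambda$. So $\mathbb E|\lambda^*-w|\le4c^2\delta$ by (A3), and $\Phi(\lambda^*)\to\Phi(W)$. Since $\lambda^\circ=\mathbb E[\lambda^*\mid Y]$, (A1) gives $\mathbb E(\lambda^*-\lambda^\circ)^2\to0$. Thus

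$$\mathbb E|\lambda^\circ-w|\to0. \tag{7}$$

The vector $(u^+,u^-,w,\lambda)$ converges in law to the target. By (6) and (7), a diagonal sequence with $\gamma\to1$ gives the required Markov inputs. The statement about the exact law of $\lambda$ is inherited from Lemma II.3. ∎

## III. Case studies

### A. Which pairs of ACIDs occur

Write $\nu\le_{\rm cx}\mu$ if $\int g\,d\nu\le\int g\,d\mu$ for all continuous convex $g$ on $[0,c]$. By Strassen's theorem [18], this holds exactly when there are $U\sim\nu$ and $\Lambda\sim\mu$ with $\mathbb E[\Lambda\mid U]=U$.

**Corollary III.1.** *Let $\mu$ be a finitely supported law on $[0,c]$. The weak closure of the set of pairs of forward and backward ACIDs of Markov inputs with $\lambda\sim\mu$ is*
$$\Big\{(\nu^+,\nu^-):\ \nu^+\le_{\rm cx}\mu,\quad\nu^-\le_{\rm cx}\mu,\quad\int\phi\,d\nu^+=\int\phi\,d\nu^-\Big\}.$$

*Proof.* Necessity follows from Jensen's inequality and (2). For sufficiency, take Strassen couplings $(U^+,\Lambda)$ and $(U^-,\Lambda)$ and join them independently given $\Lambda$. Apply Theorem II.2 with $W=\Lambda$. ∎

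For example, let the levels $0$ and $1$ be equally likely. The laws
$$\nu^+=\tfrac16\delta_0+\tfrac23\delta_{1/2}+\tfrac16\delta_1,\qquad\nu^-=\tfrac23\delta_{1/4}+\tfrac13\delta_1$$
both have mean $1/2$ and $\phi$-integral $-\frac13\ln2$. So there are Markov inputs for which the best guess of the current level errs with probability near $1/3$ given the past, but near $1/6$ given the future.

### B. The mean and the information are the only invariants

**Corollary III.2.** *Let $0\le b<c$ and $0<p<1$, and let $g$ be continuous on $[b,c]$. Then $\mathbb E[g(\lambda^+)]=\mathbb E[g(\lambda^-)]$ holds for all Markov inputs with levels $b,c$ and $\mathbb P[\lambda=c]=p$ if and only if $g$ is a linear combination of $1$, $z$ and $z\ln z$.*

*Proof.* These combinations are invariant by (2). Conversely, let $g$ be invariant. Let $\sigma=\sigma^+-\sigma^-$ be a finitely supported signed measure on $[b,c]$ that annihilates $1$, $z$ and $\phi$. For small $t>0$, one and the same multiple of a point mass in $(b,c)$ completes both $t\sigma^+$ and $t\sigma^-$ to probability measures with mean $b+p(c-b)$.

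Every law on $[b,c]$ with this mean is dominated in convex order by the law of $\lambda$. So Corollary III.1 applies to the pair, and $\int g\,d\sigma=0$. As this holds for every such $\sigma$, the function $g$ lies in the span of $1$, $z$ and $\phi$. ∎

The minimal mean Bregman loss with generator $g$ is $\mathbb E[g(\lambda)]-\mathbb E[g(\lambda^\pm)]$. Thus, among continuous generators, only the multiples of the loss $\ell$ of [5] make filtering equally hard in both directions for all these inputs.

### C. Dark current limits the asymmetry of the mean square error

Let $A=\{b,c\}$, where $b$ is the dark current, and put $e^\pm=\mathbb E(\lambda-\lambda^\pm)^2$. Define
$$\rho=\frac{\ell(c,b)}{\ell(b,c)}=\frac{c\ln(c/b)-c+b}{c-b-b\ln(c/b)}\quad\text{for }b>0,\qquad\rho=\infty\quad\text{for }b=0 .$$
The levels $0.1$ and $1.1$ used in [1] give $\rho\approx2.15$.

**Theorem III.3.** *If $b>0$, every input with levels $b,c$ satisfies $e^-\le\rho\,e^+$ and $e^+\le\rho\,e^-$. For every $b\in[0,c)$ and $t_0>0$, the supremum of $e^-/e^+$ over Markov inputs whose mean On and Off sojourn times are at least $t_0$ equals $\rho$.*

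*Proof.* Let $h(z)=\phi[b,z,c]$ be the second divided difference of $\phi$. It decreases in $z$ because $\phi''$ does. Its limits at the endpoints are $h(b)=\ell(c,b)/(c-b)^2$ and $h(c)=\ell(b,c)/(c-b)^2$. Any conditional expectation $\xi$ of $\lambda$ satisfies

$$\mathbb E(\lambda-\xi)^2=\mathbb E[(\xi-b)(c-\xi)],\qquad\Phi(\lambda)-\Phi(\xi)=\mathbb E[(\xi-b)(c-\xi)h(\xi)]. \tag{8}$$

By (1) and (2), $h(c)e^\mp\le\bar{\mathbb I}\le h(b)e^\pm$. This proves the bound.

For sharpness, fix $\delta\ge3t_0/2$. Consider a constant level that is On with probability $1/q$, observed for a known independent time that is uniform on $[0,\delta]$. Let $\xi_q$ be its conditional mean, and let $e_q$ and $j_q$ be the two quantities in (8). Define $\xi_q'$, $e_q'$ and $j_q'$ likewise for On probability $1-1/q$. Since $(\xi-b)/(c-b)$ is the posterior On probability,
$$\frac{j_q}{e_q}=\frac{\mathbb E[(c-\xi_q)h(\xi_q)\mid\text{On}]}{\mathbb E[c-\xi_q\mid\text{On}]},\qquad\frac{j_q'}{e_q'}=\frac{\mathbb E[(\xi_q'-b)h(\xi_q')\mid\text{Off}]}{\mathbb E[\xi_q'-b\mid\text{Off}]}.$$

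Let $q\to\infty$. The likelihood ratio of On against Off does not depend on $q$. Given Off it is positive, so $\xi_q'\to c$. As $(z-b)h(z)$ is bounded, $j_q'/e_q'\to h(c)$. If $b>0$, the likelihood ratio is finite, so $\xi_q\to b$ given On and $j_q/e_q\to h(b)$. If $b=0$, then either $\xi_q\le c/q$ or $\xi_q=c$, so $j_q/e_q\ge h(c/q)\to\infty$. In both cases

$$\frac{j_q/e_q}{j_q'/e_q'}\to\rho. \tag{9}$$

Now fix $q$, and let $a,a'$ be positive multiples of $q$. We build a scheme with $L=3(a+a')$ rows in which each $\kappa_\omega$ is a point mass, so that $d^\pm=0$. It has three groups of letters.

- The first has $aq$ letters, of which $a$ are On. Each forward row contains one On letter, and the backward rows are constant.
- The second has $a'q$ letters, of which $a'$ are Off. The forward rows are constant, and each backward row contains one Off letter.
- The third has, in both directions, $a+a'$ rows that are all On and $a+a'$ rows that are all Off.

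Each level has probability at least $1/3$. Switches of each kind occur at rate at most $1/(2\delta)$. So both mean sojourn times are at least $2\delta/3\ge t_0$.

As $N\to\infty$, the elapsed time and the remaining time of the current slot each become uniform on $[0,\delta]$. Hence
$$J^+\to\frac{aj_q}L,\qquad\mathbb E(\lambda-\lambda^{\rm row,+})^2\to\frac{ae_q}L,$$
and the same holds backward with $a',j_q',e_q'$. Let $a/a'\to j_q'/j_q$. Then the limits of $J^+$ and $J^-$ both tend to
$$R=\frac{j_qj_q'}{3(j_q+j_q')}>0 .$$
Apply property 3 of Theorem II.6 with this $R$ and with $\varepsilon\to0$. It gives Markov inputs with $e^+\to Re_q/j_q$ and $e^-\to Re_q'/j_q'$. Now (9) completes the proof. ∎

### D. Three states suffice for asymmetry

Two-state chains are reversible, so their two ACIDs agree. One more state is enough to separate them.

**Theorem III.4.** *Let a chain run through a cycle of three states at rate $1$, with successive levels $1+\eta$, $1-\eta$ and $1$. As $\eta\to0$,*
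$$e^--e^+=\frac{2}{729}\,\eta^7+O(\eta^8).$$
*In particular, the two ACIDs have different variances for small $\eta\ne0$.*

The proof is in Appendix A.

## IV. Discussion

The ACID describes a counting process together with a direction of reading. For a given finitely supported amplitude law, and up to weak closure, the forward ACID tells us one thing about the backward ACID, namely its $\phi$-integral. This answers the question of [1], what the ACID determines, as far as the reversed process is concerned. It also shows that the equality of causal and anticausal mean square errors in the Gaussian channel [3] fails in the Poisson channel. For binary inputs, Theorem III.3 gives the exact extent of the failure. The factor $\rho$ tends to $1$ as $c/b\to1$, in line with the Gaussian case.

The results have three limits. Theorem II.2 describes a closure and does not say which laws are attained exactly. Its inputs have many states and switch fast; under a sojourn time constraint we have determined only the extreme ratio of the mean square errors. Finally, the input is designed for one gain. Which families of forward and backward ACIDs a single input can produce as the gain varies remains open.

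## Appendix A: Expansion for the three-state cycle

Write $\lambda_t=1+\eta\,x(X_t)$ with $x=(1,-1,0)$. Let $P_u$ be the semigroup of $X$, let $\langle\cdot\rangle$ be the uniform average over the states, and put $\pi_t(f)=\mathbb E[f(X_t)\mid Y_{(-\infty,t)}]$. For centered $f$, the filter equation [17] in its stationary integrated form reads

$$\pi_0(f)=\int_{-\infty}^0k_s(P_{-s}f)\,(dY_s-\lambda^+_s\,ds),\qquad k_s(f)=\eta\,\frac{\pi_s(xf)-\pi_s(x)\pi_s(f)}{\lambda^+_s}. \tag{10}$$

For $|\eta|\le1/2$ the integrand is bounded by a constant times $|\eta|e^{3s/2}$, and $\lambda^+_s\le3/2$. By the Burkholder–Davis–Gundy inequality, $\pi(f)=O(\eta)$ in every $L^p$ with $p<\infty$. In the same sense,
$$\lambda^+=1+\eta\,\pi(x)=1+O(\eta^2),\qquad k(f)=\eta\big[\langle xf\rangle+\pi(xf-\langle xf\rangle)\big]+O(\eta^3).$$
The remainder is linear in $f$, so the remainders below decay exponentially and can be integrated.

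For centered $f$ and $g$, the isometry applied to (10) gives
$$\mathbb E[\pi(f)\pi(g)]=\eta^2\int_0^\infty\langle xP_vf\rangle\langle xP_vg\rangle\,dv+O(\eta^3).$$
Itô's formula for the cube of the martingale $\pi_s(P_{-s}x)$, $s\le0$, together with stationarity, gives
$$\mathbb E[\pi(x)^3]=\int_0^\infty\mathbb E\Big[\lambda^+\big\{k(P_ux)^3+3\,\pi(P_ux)\,k(P_ux)^2\big\}\Big]\,du .$$
Set $C(u)=\langle xP_ux\rangle$ and $D(v,u)=\langle xP_v(xP_ux)\rangle$. Insert the expansions and use $\mathbb E[\pi(f)]=0$ for centered $f$:

$$\mathbb E[\pi(x)^3]=\eta^3\int_0^\infty C(u)^3du+6\eta^4\int_0^\infty\!\!\int_0^\infty C(u)\,C(u+v)\,D(v,u)\,dv\,du+O(\eta^5). \tag{11}$$

The nonzero eigenvalues of the generator are $(-3\pm i\sqrt3)/2$, and diagonalization yields
$$C(u)=\tfrac23e^{-3u/2}\cos\tfrac{\sqrt3u}2,\qquad D(v,u)=\tfrac2{3\sqrt3}e^{-3(u+v)/2}\sin\tfrac{\sqrt3(v-u)}2 .$$
The double integral in (11) therefore equals
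$$\frac4{27\sqrt3}\int_0^\infty\!\!\int_0^\infty e^{-9u/2-3v}\cos\tfrac{\sqrt3u}2\,\big(\sin\sqrt3v-\sin\sqrt3u\big)\,dv\,du=\frac4{27}\Big(\frac1{56}-\frac5{378}\Big)=\frac1{1458}.$$

Time reversal keeps $C$ and replaces $D(v,u)$ by $D(u,v)=-D(v,u)$. With $y^\pm=\lambda^\pm-1$ we obtain
$$\mathbb E(y^+)^3-\mathbb E(y^-)^3=\tfrac6{729}\,\eta^7+O(\eta^8).$$
Finally, $\phi(1+y)=y+y^2/2-y^3/6+O(y^4)$, while $\mathbb Ey^\pm=0$ and $\mathbb E(y^\pm)^4=O(\eta^8)$. So (2) implies
$$\mathbb E(y^+)^2-\mathbb E(y^-)^2=\tfrac2{729}\,\eta^7+O(\eta^8).$$
Since $e^\pm=\operatorname{Var}(\lambda)-\mathbb E(y^\pm)^2$, Theorem III.4 follows. ∎

## References

[1] M. Sinzger-D'Angelo and H. Koeppl, "ACID: A low dimensional characterization of Markov-modulated and self-exciting counting processes," arXiv:2205.07011, 2022.

[2] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes II: Applications*, 2nd ed. Springer, 2001.

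[3] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] D. Guo, S. Shamai, and S. Verdú, "Mutual information and conditional mean estimation in Poisson channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] R. Atar and T. Weissman, "Mutual information, relative entropy, and estimation in the Poisson channel," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] M. Sinzger, M. Gehri, and H. Koeppl, "Poisson channel with binary Markov input and average sojourn time constraint," in *Proc. IEEE ISIT*, 2020.

[7] M. Gehri, N. Engelmann, and H. Koeppl, "Mutual information of a class of Poisson-type channels using Markov renewal theory," arXiv:2403.15221, 2024.

[8] J. P. Crutchfield, C. J. Ellison, and J. R. Mahoney, "Time's barbed arrow: Irreversibility, crypticity, and stored information," *Phys. Rev. Lett.*, vol. 103, 2009.

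[9] C. Kresin, Y. Tang, B. Baeumer, and T. Wang, "Orientation in Poisson cluster processes via imaginary bispectra," arXiv:2605.13004, 2026.

[10] A. P. Dawid, M. H. DeGroot, and J. Mortera, "Coherent combination of experts' opinions," *Test*, vol. 4, 1995.

[11] K. Burdzy and J. Pitman, "Bounds on the probability of radically different opinions," *Electron. Commun. Probab.*, vol. 25, 2020.

[12] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, 1957.

[13] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[14] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[15] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[16] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

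[17] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[18] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.
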